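# Two Exponentials per Quantifier: The Cost of Cut-Elimination for Intuitionistic Fuzzy Logic in Linear Nested Sequents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many exponentials cut-elimination costs in Lyon's linear nested calculus $\mathsf{LNIF}$ for intuitionistic fuzzy logic. Suppose that $n$ bounds the height of a derivation and the lengths of its end sequent and cut formulae, and that the cut formulae have quantifier depth at most $d$. We construct a cut-free derivation whose height is at most a tower of $2d+1$ twos topped by a polynomial in $n$. For every $d$, we show that the number $2d+1$ cannot be lowered. The upper bound also holds for a variant of the calculus that is sound and complete for linear frames with increasing domains.

**Keywords:** Cut-elimination · Gödel logic · Linear nested sequents · Proof complexity · Quantifier depth

## 1 Introduction

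Intuitionistic fuzzy logic, introduced by Takeuti and Titani [17], is the first-order Gödel logic of the real unit interval. It is also the logic of linear Kripke frames with constant domains. If the domains may grow, one obtains the weaker logic studied by Corsi [5].

Both logics have analytic calculi, that is, calculi in which proofs only take apart the statement being proved. Baaz and Zach [3] proved cut-elimination for a hypersequent calculus $\mathsf{HIF}$ for constant domains, and Tiu [18] gave a hypersequent calculus for increasing domains. Lyon [11] extended the propositional system of Kuznets and Lellmann [8] to the linear nested calculus $\mathsf{LNIF}$. His main theorem states that cut is eliminable in $\mathsf{LNIF}$, and it gives no bound on the resulting derivation. He also asked whether a side condition in the style of Fitting [6] would yield a calculus for increasing domains. His later nested calculi [12] cover both logics, but syntactic cut-elimination is proved there only for the underlying intuitionistic systems.

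The cost of eliminating cuts measures how much is lost by reasoning without lemmata. In classical logic this cost is non-elementary [14,15]. It is a tower of exponentials whose height is the quantifier depth of the cut formulae, up to an additive constant [4,7,19]. For Gödel logic, the closest result we know is due to Baaz and Ciabattoni [1], who bound the cost in $\mathsf{HIF}$ by a tower whose height grows with the logical complexity of the cut formulae. The semantic proof of Lahav and Avron [9] addresses admissibility rather than cost.

This paper finds the exact height of the tower for $\mathsf{LNIF}$. Write $2_0(x)=x$ and $2_{k+1}(x)=2^{2_k(x)}$, and let $n$ bound the height of a derivation and the lengths of its end sequent and cut formulae. We assign to each formula a *rank*, which is at most its logical depth and at most twice its quantifier depth. We then prove the following.

- *Upper bound.* Cuts of rank at most $r$ can be eliminated within height $2_{r+1}(cn^9)$, where $c$ is an absolute constant. For quantifier depth $d$ this gives $2_{2d+1}(cn^9)$, however deeply the connectives are nested.
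- *Lower bound.* For each fixed $r$, height $2_{r+1}(\Omega(n))$ is needed in $\mathsf{LNIF}$. For each fixed $d$, height $2_{2d+1}(\Omega(n))$ is needed. These bounds apply to all cut-free derivations of the end sequents concerned.
- *Increasing domains.* An availability condition turns $\mathsf{LNIF}$ into a sound and complete calculus for increasing domains, with the same upper bound. We do not prove the lower bound for this variant.

Thus a level of quantifiers costs two exponentials, where in classical logic it costs one. The second exponential arises because an implication compares two truth values, and such a comparison quantifies over worlds. On a linear frame, a single round of comparisons evaluates any propositional combination, so nested implications add no further exponentials.

Sect. 2 fixes the semantics and defines rank. Sect. 3 presents the two calculi and proves them sound and complete. Sect. 4 proves the upper bound, Sect. 5 proves the lower bound, and Sect. 6 concludes. Two routine proofs are in App. A.

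## 2 Logical Preliminaries

As in [11], formulae are built from atomic formulae and $\bot$ by $\land,\lor,\supset,\forall,\exists$. There are no function symbols. We distinguish variables $x,y,z$ from parameters $a,b,c$, and write $A(a)$ for $A[a/x]$. A *sentence* has no free variables but may contain parameters. We abbreviate $A\supset\bot$ by $\neg A$. One parameter $a_0$ is reserved and is never used as an eigenvariable.

The *length* of an expression is its number of symbols. The *quantifier depth* of a formula is the maximal number of nested quantifiers in it. Its *primes* are its maximal subformula occurrences that are atomic, are $\bot$, or begin with a quantifier.

**Definition 1 (Rank).** Quantifier-free formulae have rank $0$. For all other formulae:

$$\mathrm{rk}(A\land B)=\mathrm{rk}(A\lor B)=\max(\mathrm{rk}\,A,\mathrm{rk}\,B),\qquad \mathrm{rk}(\forall xA)=\mathrm{rk}(\exists xA)=1+\mathrm{rk}\,A,$$

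$$\mathrm{rk}(A\supset B)=1+\max\{\mathrm{rk}\,P : P\text{ is a prime of }A\supset B\}.$$

By induction, the rank of a formula is at least that of each subformula, and exceeds the largest rank of its primes by at most one. Hence a formula of quantifier depth $d$ has rank at most $2d$. The rank is also at most the depth of the syntax tree.

**Definition 2 (Model).** A *model* consists of a non-empty linear order $(W,\preceq)$, a set $D$, and subsets $D_w\subseteq D$ that increase with $w$. It assigns elements of $D$ to parameters, with the value of $a_0$ in every $D_w$. It also assigns an upward closed set of worlds to each predicate applied to elements of $D$. Forcing extends this assignment as follows:

- $\bot$, $\land$ and $\lor$ are evaluated at each world classically;
- $w\Vdash A\supset B$ iff every $u\succeq w$ forcing $A$ forces $B$;
- $w\Vdash\exists xA$ iff $w\Vdash A(a)$ for some $a\in D_w$;
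- $w\Vdash\forall xA$ iff $u\Vdash A(a)$ for all $u\succeq w$ and $a\in D_u$.

The model has *constant domains* if $D_w=D$ for all $w$.

For parameter-free sentences, validity is the same as in the usual linear Kripke semantics. The set $\|A\|$ of worlds forcing $A$ is upward closed. These sets form a chain under inclusion, and

$$\|A\supset B\|=W\ \text{ if }\|A\|\subseteq\|B\|,\qquad \|A\supset B\|=\|B\|\ \text{ otherwise.}\tag{1}$$

## 3 Soundness and Completeness of $\mathsf{LNIF}$ and $\mathsf{LNIF}^{\uparrow}$

A *(linear nested) sequent* [10] is an expression $\Gamma_1\vdash\Delta_1\,/\!/\cdots/\!/\,\Gamma_k\vdash\Delta_k$, where the $\Gamma_i,\Delta_i$ are finite multisets of sentences. Each $\Gamma_i\vdash\Delta_i$ is a *component*. Worlds $w_1\preceq\dots\preceq w_k$ *falsify* the sequent if each $w_i$ forces all of $\Gamma_i$ and nothing in $\Delta_i$. A sequent is *valid* in a class of models if it is never falsified there.

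We recall $\mathsf{LNIF}$ from [11]. A sequent is *initial* if some $\Gamma_i$ contains $\bot$, or if some atomic formula lies in $\Gamma_i$ and $\Delta_j$ with $i\le j$. The following rules act on one component and leave the others unchanged.

| Rule | Conclusion | Premises |
|---|---|---|
| $(\land_l)$ | $\Gamma,A\land B\vdash\Delta$ | $\Gamma,A,B\vdash\Delta$ |
| $(\land_r)$ | $\Gamma\vdash\Delta,A\land B$ | $\Gamma\vdash\Delta,A$ and $\Gamma\vdash\Delta,B$ |
| $(\lor_l)$ | $\Gamma,A\lor B\vdash\Delta$ | $\Gamma,A\vdash\Delta$ and $\Gamma,B\vdash\Delta$ |
| $(\lor_r)$ | $\Gamma\vdash\Delta,A\lor B$ | $\Gamma\vdash\Delta,A,B$ |
| $(\supset_l)$ | $\Gamma,A\supset B\vdash\Delta$ | $\Gamma,B\vdash\Delta$ and $\Gamma,A\supset B\vdash\Delta,A$ |
| $(\forall_l)$ | $\Gamma,\forall xA\vdash\Delta$ | $\Gamma,\forall xA,A(a)\vdash\Delta$ |
| $(\exists_r)$ | $\Gamma\vdash\Delta,\exists xA$ | $\Gamma\vdash\Delta,\exists xA,A(a)$ |
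| $(\exists_l)$ | $\Gamma,\exists xA\vdash\Delta$ | $\Gamma,A(a)\vdash\Delta$, with $a$ an eigenvariable |

Read bottom-up, the rule $(lift)$ copies an antecedent formula into a later antecedent.

For $C=A\supset B$, let $\hat C$ be the component $A\vdash B$. For $C=\forall xA$, let $\hat C$ be $\ \vdash A(a)$, with $a$ an eigenvariable. The right rules for such $C$ are the following, where $\mathcal G$ and $\mathcal H$ may be empty:

$$\frac{\mathcal G/\!/\Gamma\vdash\Delta/\!/\hat C}{\mathcal G/\!/\Gamma\vdash\Delta,C}\,(r_1)$$

$$\frac{\mathcal G/\!/\Gamma\vdash\Delta/\!/\hat C/\!/\Gamma'\vdash\Delta'/\!/\mathcal H\qquad \mathcal G/\!/\Gamma\vdash\Delta/\!/\Gamma'\vdash\Delta',C/\!/\mathcal H}{\mathcal G/\!/\Gamma\vdash\Delta,C/\!/\Gamma'\vdash\Delta'/\!/\mathcal H}\,(r_2)$$

The rule $(cut)$ of [11, Thm. 4] is not part of the calculus. Its two premises have equally many components. The left premise has $A$ in its $i$th consequent, and the right premise has one or more copies of $A$ in antecedents numbered $i$ or higher. The conclusion deletes these occurrences and joins the premises componentwise.

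**Definition 3 (The calculus $\mathsf{LNIF}^{\uparrow}$).** Antecedents may also contain *declarations* $\varepsilon(a)$, where $w\Vdash\varepsilon(a)$ means $a\in D_w$. A parameter $a$ is *available* at component $i$ if $a=a_0$ or $\varepsilon(a)\in\Gamma_j$ for some $j\le i$. The rules $(\forall_l)$ and $(\exists_r)$ require $a$ to be available. Each rule with an eigenvariable $a$ adds $\varepsilon(a)$ to the component that receives $A(a)$. Declarations are never principal and are never cut.

Availability comes from [6], and declarations play the role of the signatures in [12,18]. To treat both calculi together, we regard every parameter as available everywhere in $\mathsf{LNIF}$.

We next describe bottom-up proof search in a form that also serves in Sect. 4. Fix a sequent $\mathcal G_0$. Let $\mathrm{Sub}$ consist of the sentences obtained from its subformulae by substituting parameters for free variables and for parameters.

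A *position* is a sequent reached from $\mathcal G_0$ by applying rules bottom-up, together with some bookkeeping. Its components carry distinct *labels* $w,u,\dots$, which they keep, and $\preceq$ denotes their order. It also has a finite *pool* of parameters, initially $a_0$ and those of $\mathcal G_0$. The rules $(\forall_l)$ and $(\exists_r)$ use parameters from the pool. Eigenvariables are chosen outside the pool and added to it. The labels and the members of the pool are the *names* of the position. Its *extensions* are the positions reachable from it, including itself.

A *mark* is an expression $\varepsilon(w,a)$, $w{:}A^\bullet$ or $w{:}A^\circ$, with $A\in\mathrm{Sub}$. The last two record that $A$ is required to be true, respectively false, at $w$. Marks of compound formulae have the following *entries*.

| $A$ | Entry of $w{:}A^\bullet$ | Entry of $w{:}A^\circ$ |
|---|---|---|
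| $B\land C$ | $w{:}B^\bullet\land w{:}C^\bullet$ | $w{:}B^\circ\lor w{:}C^\circ$ |
| $B\lor C$ | $w{:}B^\bullet\lor w{:}C^\bullet$ | $w{:}B^\circ\land w{:}C^\circ$ |
| $B\supset C$ | $w{:}B^\circ\lor w{:}C^\bullet$ | $(*)\ \ w\preceq u\land u{:}B^\bullet\land u{:}C^\circ$ |
| $\exists xB$ | $(*)\ \ \varepsilon(w,a)\land w{:}B(a)^\bullet$ | $\varepsilon(w,a)\to w{:}B(a)^\circ$ |
| $\forall xB$ | $\varepsilon(w,a)\to w{:}B(a)^\bullet$ | $(*)\ \ w\preceq u\land\varepsilon(u,a)\land u{:}B(a)^\circ$ |

An *instance* of an entry is given by a choice of $u$ and $a$, where these occur.

**Definition 4 (Support).** The marks *supported* by a position form the least set of marks over its names that satisfies the following conditions. In entries, a mark is read as true when it is supported.

1. $\varepsilon(w,a)$ is supported if $a$ is available at $w$.
2. $w{:}A^\bullet$ is supported if $A$ is in the antecedent of some $v\preceq w$, and $w{:}A^\circ$ is supported if $A$ is in the consequent of some $v\succeq w$.
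3. A mark whose entry is starred or lies in the first two rows is supported if some instance of that entry is true. Also, $w{:}(B\supset C)^\bullet$ is supported if $w{:}C^\bullet$ is.

**Lemma 1.** *Let $\mathcal G$ be a position with $k$ components, and let $m$ be a mark it supports.*

*(a) If $m$ is an $\varepsilon$-mark or a $\bullet$-mark, it is also supported at all later labels. If $m$ is a $\circ$-mark, it is also supported at all earlier labels.*

*(b) Every extension of $\mathcal G$ supports $m$.*

*(c) If the entry of $m$ is unstarred and has a false instance over the names of $\mathcal G$, then at most two bottom-up inferences make that instance true in all resulting premises. No names are added.*

*(d) If the entry of $m$ is starred, then at most $k$ bottom-up inferences per branch make some instance true in each resulting premise. Each branch gains at most one label and one parameter.*

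*Proof.* Claim (a) follows by induction on the formula.

For (b), it suffices to consider marks supported by clause 2 through a formula that a rule removes. The right premise of $(r_2)$ moves the formula to a later consequent, so clause 2 still applies. In every other case, the formulae that replace it support the mark by clause 3.

For (c), clause 3 would make the entry true, so $m$ is supported by clause 2, through an occurrence at some $v$. For $\land$ and $\lor$, apply the corresponding rule at $v$ and use (a). For $w{:}(\exists xB)^\circ$, the parameter is available at $w$ and hence at $v\succeq w$, so apply $(\exists_r)$ at $v$. In the two remaining cases, lift the formula to $w$ if necessary and apply $(\supset_l)$ or $(\forall_l)$ there.

For (d), nothing is needed if clause 3 applies. Otherwise take the occurrence given by clause 2. For $(\exists xB)^\bullet$, apply $(\exists_l)$. In the other two cases, apply $(r_2)$ repeatedly along right premises until the formula is in the last component, and then apply $(r_1)$. ∎

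We call the operation in (c) a *repair* and the operation in (d) a *witness move*. A position is *saturated* if no repair applies. A repair adds a supported mark in each premise, so repeated repairs lead to saturated positions.

**Theorem 1 (Soundness and Completeness).** *A sequent is derivable in $\mathsf{LNIF}$ iff it is valid in constant domain models. A sequent is derivable in $\mathsf{LNIF}^{\uparrow}$ iff it is valid in all models.*

*Proof.* Soundness is proved in App. A. Suppose $\mathcal G_0$ is underivable. Perform repairs and witness moves in a fair order, always continuing with an underivable premise.

Let $W$ be the set of all labels that appear, and let $D$ be the union of the pools. Call a mark *reached* if some position in the sequence supports it. Put $a\in D_w$ iff $\varepsilon(w,a)$ is reached. For atomic $p$, put $w\Vdash p$ iff $w{:}p^\bullet$ is reached. By Lem. 1(a,b) this is a model, and it has constant domains in the case of $\mathsf{LNIF}$.

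By induction on $A$, a reached mark $w{:}A^\bullet$ gives $w\Vdash A$, and a reached mark $w{:}A^\circ$ gives $w\nVdash A$. The base cases hold because no position in the sequence is initial. The inductive cases follow from the entries and fairness, using Lem. 1(a) for $(B\supset C)^\bullet$ and $(\forall xB)^\bullet$. Thus $\mathcal G_0$ is falsified. ∎

## 4 Cut-Elimination with Bounds

Call a derivation, possibly with cuts, an *$(n,r)$-derivation* if its height and the lengths of its end sequent and cut formulae are at most $n$, and its cut formulae have rank at most $r$. As in [11], the height of a derivation is the number of sequents on a longest branch.

Fix an $(n,r)$-derivation $\Pi$ of $\mathcal G_0$ in either calculus. All its formulae have length at most $n$, and all its sequents have at most $2n$ components. We translate $\Pi$ into a classical refutation of quantifier depth at most $r$, remove its quantifiers one level at a time, and then read off a cut-free derivation.

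### 4.1 Refutations

We use a classical language with two sorts of names: labels and parameters. Its *atoms* are the marks and the expressions

$$w\preceq u,\qquad w{:}p,\qquad p\sqsubseteq q.$$

Here $p,q$ range over $\bot$, a new symbol $\top$, and the atomic formulae whose predicates occur in $\Pi$. The *comparison* $p\sqsubseteq q$ is intended to mean $\|p\|\subseteq\|q\|$.

*Statements* are the closed formulae built from atoms, with variables allowed in place of names, by Boolean operations and quantifier blocks $\exists\vec\xi$. They are identified up to renaming of bound variables. The *depth* of a statement is its maximal number of nested blocks. The *constituents* of a formula are its maximal subformulae that are atoms or begin with $\exists$. A statement has *width* at most $M$ if it has at most $M$ distinct constituents, and so does the matrix of each of its $\exists$-subformulae.

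Let $T$ consist of all instances of the following quantifier-free schemes.

- **(T1)** $\preceq$ is reflexive, transitive and total; $\ w{:}\top$; $\ \neg\,w{:}\bot$; $\ w\preceq u\land w{:}p\to u{:}p$; $\ p\sqsubseteq q\land w{:}p\to w{:}q$.
- **(T2)** $w{:}p^\bullet\to w{:}p$; $\ w{:}p^\circ\to\neg\,w{:}p$; $\ \varepsilon$-marks and $\bullet$-marks persist along $\preceq$; $\ \varepsilon(w,a_0)$. For $\mathsf{LNIF}$ we include every $\varepsilon(w,a)$.
- **(T3)** $m\to X$ for each instance $X$ of an unstarred entry of $m$, and $X\to m$ for each instance $X$ of a starred entry of $m$.

A finite set $S$ of statements is *closed* if $S\cup T$ is propositionally unsatisfiable, with constituents treated as propositional variables. Likewise, *entails* means propositional entailment in the presence of $T$.

**Definition 5 (Refutation).** A *refutation* of $S$ is a finite tree of sets, with root $S$ and closed leaves, built by the following steps.

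- *(split)* Form two children by adding $\varphi$ and $\neg\varphi$, respectively.
- *(inst)* Add $\varphi(\vec t\,)\to\exists\vec\xi\varphi$, for any names $\vec t$.
- *(wit)* Add $\exists\vec\xi\varphi\to\varphi(\vec c\,)$, with $\vec c$ new.
- *(mark)* Add $m\to X$, where $X$ instantiates the starred entry of $m$ with new names.
- *(cmp)* Add $\neg(p\sqsubseteq q)\to u{:}p\land\neg\,u{:}q$, with $u$ new.

New names are pairwise distinct, differ from $a_0$, and occur neither in the current set nor in the antecedent of the added implication. The *height* of a refutation is the largest number of steps on a branch. Its *depth* and *width* are the maxima over the statements $\varphi$ in (split) and $\exists\vec\xi\varphi$ in (inst) and (wit).

**Lemma 2.** *A refutation of $S$ yields a refutation of any set that entails all members of $S$. It also yields a refutation of the image of $S$ under any substitution of names that respects sorts and fixes $a_0$. Height, depth and width do not increase.*

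*Proof.* Rename the new names apart from all other names involved, and repeat the same steps, or their images. Leaves remain closed, because $T$ is closed under such substitutions. ∎

### 4.2 From Derivations to Refutations

For a sentence $A$ we define a statement $[w{:}A]$. We put $[w{:}p]=w{:}p$, let the translation commute with $\land$ and $\lor$, and set

$$[w{:}\exists xA]=\exists x\,(\varepsilon(w,x)\land[w{:}A]),$$

$$[w{:}\forall xA]=\neg\exists u\,x\,(w\preceq u\land\varepsilon(u,x)\land\neg[u{:}A]).$$

We reduce implications to comparisons of primes, an idea familiar from sequents of relations [2]. Given $A\supset B$, let $P,Q$ range over its primes together with $\bot$ and $\top$. Define $[P\sqsubseteq Q]$ to be the atom $P\sqsubseteq Q$ if neither formula is quantified, and $\neg\exists u\,([u{:}P]\land\neg[u{:}Q])$ otherwise.

Suppose the primes take values in a bounded chain, with $\land$ and $\lor$ read as minimum and maximum and $\supset$ read as in (1). Whether the value of $A$ is at most that of $B$ depends only on the relative order of the primes, $\bot$ and $\top$. Fix a Boolean combination $\mathrm{Leq}(A,B)$ of the statements $[P\sqsubseteq Q]$ that expresses this condition and depends only on the propositional shape of $A\supset B$. Put

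$$[w{:}A\supset B]=\mathrm{Leq}(A,B)\lor[w{:}B].$$

The translation commutes with substitution. By Def. 1, $[w{:}A]$ has depth at most $\mathrm{rk}\,A$. All statements used in this subsection have width at most $M:=(n+3)^2$.

**Lemma 3.** *Let $C$ have length at most $n$ and rank at most $r$. Any set can be enlarged in each of the following ways by non-branching steps of depth at most $r$.*

*(a) Given $w,u$, at most $2n$ steps make it entail $w\preceq u\land[w{:}C]\to[u{:}C]$.*

*(b) Given $w,w'$ and $C=A\supset B$, $O(n^5)$ steps yield a set $L\ni w,w'$ of $O(n^2)$ labels such that, for every $v\in L$, the enlarged set entails*

$$[v{:}A\supset B]\ \leftrightarrow\ \bigwedge_{u\in L}\big(v\preceq u\land[u{:}A]\to[u{:}B]\big).$$

*Proof.* (a) We use induction on $C$, spending at most two steps per quantifier. The atomic case is in (T1). The propositional cases follow from the induction hypothesis (IH), since $\mathrm{Leq}$ does not mention $w$. For $\exists xB$, apply (wit) at $w$ to obtain $c$, then IH to $B(c)$, and then (inst) at $u$ with $c$. For $\forall xB$, apply (wit) to the $\exists$-statement in $[u{:}C]$. Then apply (inst), with the same names, to the $\exists$-statement in $[w{:}C]$, and use transitivity.

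(b) For each pair $P,Q$, use (cmp) or (wit) to obtain

$$\neg[P\sqsubseteq Q]\to[u_{PQ}{:}P]\land\neg[u_{PQ}{:}Q].$$

Let $L$ consist of $w$, $w'$ and all $u_{PQ}$. By (inst) or (T1), obtain $[P\sqsubseteq Q]\land[u{:}P]\to[u{:}Q]$ for all $P,Q$ and all $u\in L$. Apply (a) to every prime and every pair of labels in $L$. The primes have total length at most $n$, so this takes $O(n^5)$ steps.

Consider a truth assignment satisfying the resulting set and $T$. The sets $|P|=\{u\in L:[u{:}P]\text{ is true}\}$ are upward closed in the total preorder on $L$, so they form a chain. Moreover, $[P\sqsubseteq Q]$ is true iff $|P|\subseteq|Q|$. By induction on the propositional structure of $C$, the translation therefore evaluates each implication by (1), with $L$ in place of $W$. On a total preorder, (1) is equivalent to the forcing clause for $\supset$, which is the claim. ∎

Classify the formula occurrences of $\Pi$ from the root upwards. Those in $\mathcal G_0$ are *end occurrences*, and cut formulae are *cut occurrences*. Every other occurrence inherits the status of the occurrence below it from which it arises.

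For a sequent $\mathcal G$ of $\Pi$ and labels $w_1,\dots,w_k$ for its components, not necessarily distinct, let $S(\mathcal G)$ consist of:

- $w_i\preceq w_{i+1}$ for $i<k$, and $\varepsilon(w_i,a)$ for each declaration $\varepsilon(a)\in\Gamma_i$;
- $w_i{:}A^\bullet$ for end occurrences in $\Gamma_i$, and $w_i{:}A^\circ$ for end occurrences in $\Delta_i$;
- $[w_i{:}A]$ for cut occurrences in $\Gamma_i$, and $\neg[w_i{:}A]$ for cut occurrences in $\Delta_i$.

In particular, $S(\mathcal G_0)$ consists of atoms.

**Lemma 4.** *$S(\mathcal G_0)$ has a refutation of depth at most $r$, width at most $M$ and height $O(n^6)$.*

*Proof.* We argue by induction on $\Pi$, for all choices of labels. If $\mathcal G$ is initial, then $S(\mathcal G)$ is closed by (T1) and (T2).

Otherwise we expand $S(\mathcal G)$ by $O(n^5)$ steps per branch, so that each resulting set is closed or entails $S(\mathcal G')$ for a premise $\mathcal G'$. Lem. 2 and IH then apply. Let $w$ label the component of the principal formula, and let $w'$ label the next component if there is one.

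*Rules for $\land$ and $\lor$.* Use (T3) or the definition of the translation. If there are two premises, split on the statement for the first immediate subformula.

*$(lift)$.* Use (T2) for an end occurrence and Lem. 3(a) for a cut occurrence.

*$(\forall_l)$ and $(\exists_r)$.* By availability, $S(\mathcal G)$ entails $\varepsilon(w,a)$. Use (T3) for an end occurrence and one (inst) step for a cut occurrence.

*$(\exists_l)$.* Use (mark) or (wit), with the eigenvariable as the new name.

*$(\supset_l)$.* For an end occurrence, split on $w{:}B^\bullet$ and use (T3). For a cut occurrence, apply Lem. 3(b) and split on $[w{:}B]$.

*$(r_1)$ and $(r_2)$, with principal formula $C$.* We first obtain a label $u\succeq w$ at which the statements for $\hat C$ hold. For an end occurrence, use (mark). For a cut occurrence of $\forall xA$, use (wit). For a cut occurrence of $A\supset B$, apply Lem. 3(b) and split successively on

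$$w\preceq u\land[u{:}A]\land\neg[u{:}B]\qquad(u\in L).$$

The branch on which all of these fail is closed. This settles $(r_1)$.

For $(r_2)$, split next on $u\preceq w'$. If it holds, we have the left premise, with label $u$ for the new component. Otherwise $w'\preceq u$. We then obtain $w'{:}C^\circ$ by (T3), or $\neg[w'{:}C]$ by (inst) or Lem. 3(b). This gives the right premise.

*$(cut)$.* Split on $[w_i{:}A]$. The negative branch gives the left premise. On the positive branch, apply Lem. 3(a) from $w_i$ to each later label, which gives the right premise. ∎

### 4.3 Lowering the Depth

The next lemma adapts the classical reduction argument of Tait [16]. As in [7,19], only the quantifiers are charged.

**Lemma 5.** *Suppose a set of atoms has a refutation of depth at most $j+1$, width at most $M$ and height at most $h$. Then it has a refutation of depth at most $j$, width at most $M$ and height less than $2^{(M+1)h}$.*

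*Proof.* Call an $\exists$-statement *top* if it has depth $j+1$ and width at most $M$. In statements of depth at most $j+1$, top statements occur only as constituents. They do not occur in $T$.

For a finite set $N$ of top statements, an *$N$-refutation* is a refutation of depth at most $j$ and width at most $M$ that may use one further step: add $\neg\varphi(\vec t\,)$, where $\exists\vec\xi\varphi\in N$. Its new names must avoid $N$. Lem. 2 extends to $N$-refutations, for substitutions that fix the names in $N$.

A *decision* $\sigma$ assigns truth values to finitely many top statements, and assigns names $\vec t_\psi$ to each true one $\psi=\exists\vec\xi\varphi$. Let $N_\sigma$ be the set of false ones. If $\sigma$ decides all top constituents of $S$, form $S^\sigma$ by replacing them with their truth values and adding all the statements $\varphi(\vec t_\psi)$.

*Claim.* Let $S$ have depth at most $j+1$ and a refutation as in the hypothesis, and let $\sigma$ decide its top constituents. Then $S^\sigma$ has an $N_\sigma$-refutation of height less than $2^{(M+1)h}$.

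The lemma is the case $\sigma=\emptyset$. We prove the claim by induction on $h$. If $S$ is closed, then so is $S^\sigma$.

Suppose first that $\sigma$ also decides the top constituents of the statement added by the first step. We show that height $2^{(M+1)(h-1)}$ suffices.

- For (split), split on the statement with its top constituents replaced, and use IH.
- A step that involves no top statement is copied, with its new names renamed to avoid $\sigma$.
- For (inst) with a true $\psi$, or (wit) with a false $\psi$, the added implication becomes trivial. Use IH and Lem. 2.
- For (inst) with a false $\psi$, use the further step and then IH.
- For (wit) with a true $\psi$, substitute $\vec t_\psi$ for the new names in the rest of the refutation. This leaves $S$ unchanged, and $\varphi(\vec t_\psi)\in S^\sigma$. Use IH and Lem. 2.

In general, the first step involves at most $M$ undecided top statements. We show that each one at most doubles the height. Let $\psi=\exists\vec\xi\varphi$ be undecided. Extend $\sigma$ in two ways: make $\psi$ false, or make it true with fresh names $\vec c$. Suppose that height $b$ suffices for both extensions. We then have an $(N_\sigma\cup\{\psi\})$-refutation of $S^\sigma$ and an $N_\sigma$-refutation of $S^\sigma\cup\{\varphi(\vec c\,)\}$.

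In the first of these, replace each further step for $\psi$, which adds some $\neg\varphi(\vec t\,)$, by a split on $\varphi(\vec t\,)$. Close its positive branch with the second refutation, substituting $\vec t$ for $\vec c$ by Lem. 2. This gives an $N_\sigma$-refutation of $S^\sigma$ of height at most $2b$.

The total height is thus at most $2^M\cdot2^{(M+1)(h-1)}<2^{(M+1)h}$. ∎

### 4.4 From Refutations to Cut-Free Derivations

A refutation of depth $0$ still has two resources that cut-free proof search lacks. It can split on atoms, and it can create a world separating two atomic formulae by (cmp). To obtain the exact tower height, we must remove both with a single exponential.

A *valuation* of a position $\mathcal G$ is a truth assignment to the atoms over its names such that:

- $\preceq$ is the order of the components;
- the true marks are exactly the supported ones;
- (T1) and (T2) hold.

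If $\mathcal G$ is saturated, its valuations also satisfy (T3). Every non-initial position has a valuation: make all comparisons false, and for atomic $p$ make $w{:}p$ true iff $w{:}p^\bullet$ is supported.

The *default literals* are the comparisons $p\sqsubseteq q$ and the negations of all other atoms. Let $H$ be a set of default literals over the names of $\mathcal G$. We say that $\mathcal G$ *admits* $H$ if some valuation of $\mathcal G$ satisfies $H$. We say that $(\mathcal G,H)$ *secures* a quantifier-free set $S$ if $S$ uses only names of $\mathcal G$ and holds in every valuation, of every extension of $\mathcal G$, that satisfies $H$. Securing is preserved when $\mathcal G$ is extended or $H$ is enlarged.

**Lemma 6.** *Let $\lambda$ be a default literal over the names of $\mathcal G$. Suppose that $\mathcal G$ admits $H$ but not $H\cup\{\lambda\}$.*

*(a) $(\mathcal G,H)$ secures $\neg\lambda$.*

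*(b) If $\lambda$ is the negation of a mark, then $\mathcal G$ supports that mark.*

*(c) If $\lambda$ is $p\sqsubseteq q$, then there is a label $u$ of $\mathcal G$ such that $(\mathcal G,H)$ secures $u{:}p\land\neg\,u{:}q$.*

*Proof.* Take a valuation of an extension, restrict it to the names of $\mathcal G$, and make false the marks that $\mathcal G$ does not support. By Lem. 1(a,b) the result is a valuation of $\mathcal G$. This operation preserves default literals and the values of all atoms $u{:}p$. Claim (a) follows. Claim (b) holds because all valuations of $\mathcal G$ agree on marks.

For (c), the same operation shows that it suffices to find one $u$ that works for all valuations of $\mathcal G$ satisfying $H$. Making a comparison false never violates (T1) or (T2). So we may consider only valuations whose true comparisons are exactly those in $H$.

Such a valuation is determined by the upward closed sets $|s|=\{u:u{:}s\text{ is true}\}$, where $s$ is atomic, $\bot$ or $\top$. The constraints on these sets are fixed lower bounds, fixed upper bounds, and the inclusions given by $H$. Solutions are therefore closed under pointwise intersection and union. Let $\mathrm{lo}$ be the least solution and $\mathrm{hi}$ the greatest.

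Suppose $\mathrm{lo}(p)\subseteq\mathrm{hi}(q)$, and define

$$|s|=\mathrm{lo}(s)\cup\big(\mathrm{lo}(p)\cap\mathrm{hi}(s)\big).$$

These sets are upward closed, lie between $\mathrm{lo}$ and $\mathrm{hi}$, and respect the inclusions from $H$. They also satisfy $|p|=\mathrm{lo}(p)\subseteq|q|$. Hence $\mathcal G$ admits $H\cup\{\lambda\}$, a contradiction. So there is some $u\in\mathrm{lo}(p)\setminus\mathrm{hi}(q)$, and this $u$ is as required. ∎

**Lemma 7.** *Let $S$ have a refutation of depth $0$ and height at most $h$ that splits only on atoms. Suppose $(\mathcal G,H)$ secures $S$. Then repairs and witness moves expand $\mathcal G$ into a finite tree in which no leaf admits $H$ and each branch has at most $2^h-1$ witness moves.*

*Proof.* We use induction on $h$. If $S$ is closed, perform repairs until all leaves are saturated. Suppose a leaf had a valuation satisfying $H$. Extend it to all atoms by sending every other name to a fixed name of the leaf of the same sort. The result would satisfy $S\cup T$, which is impossible.

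Otherwise consider the first step. By Lem. 2 we may assume that, apart from its new names, it mentions only names of $\mathcal G$. We choose a default literal $\lambda$ and a child $S_1$ that is secured by $(\mathcal G,H\cup\{\lambda\})$.

- For (split), $\lambda$ is whichever of the two added literals is a default literal, and $S_1=S\cup\{\lambda\}$.
- For (mark), $\lambda=\neg m$. For (cmp), $\lambda$ is $p\sqsubseteq q$. In both cases $\lambda$ falsifies the antecedent of the added implication. Let $S_1$ be the child with arbitrary names of $\mathcal G$ substituted for the new names.

By IH, expand $\mathcal G$ until no leaf admits $H\cup\{\lambda\}$. Leaves that do not admit $H$ are finished. At any other leaf $\mathcal G'$, Lem. 6 applies.

- For (split), $(\mathcal G',H)$ secures the other child.
- For (mark), $\mathcal G'$ supports $m$, so perform a witness move. In each resulting position some instance $X$ of the entry is true, and it stays true by Lem. 1(b). Hence $S\cup\{m\to X\}$ is secured.
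- For (cmp), substitute the label from Lem. 6(c) for the new name. The resulting child is secured.

In each case the secured set has a refutation of height at most $h-1$, by Lem. 2. Apply IH again, this time with $H$. A branch then has at most $2(2^{h-1}-1)+1=2^h-1$ witness moves. ∎

**Theorem 2 (Cut-Elimination with Bounds).** *There is an absolute constant $c$ such that every $(n,r)$-derivation in $\mathsf{LNIF}$ or $\mathsf{LNIF}^{\uparrow}$ can be effectively transformed into a cut-free derivation of the same sequent, in the same calculus, of height at most $2_{r+1}(cn^9)$.*

*Proof.* Lem. 4 gives a refutation of $S(\mathcal G_0)$ of height at most $h_0$, where $1\le h_0=O(n^6)$. Put $h_{i+1}=2^{(M+1)h_i}$. Applying Lem. 5 $r$ times gives a refutation of depth $0$ and height at most $h_r$. Replace each split by successive splits on its at most $M$ atoms. By Lem. 2, this gives a refutation of height at most $Mh_r$ that splits only on atoms.

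The pair $(\mathcal G_0,\emptyset)$ secures $S(\mathcal G_0)$. Lem. 7 therefore yields a tree whose leaves have no valuation and hence are initial. This tree is a cut-free derivation of $\mathcal G_0$. Every construction is effective, since a position has only finitely many valuations.

Let $F=2^{Mh_r}$ and $K=n+F\le2F$. A branch has fewer than $F$ witness moves, so it involves at most $K$ labels and $K$ parameters. Each witness move takes at most $K$ inferences. At most $nK^n$ members of $\mathrm{Sub}$ use only these parameters. Since each repair adds a mark, the branch has at most $2nK^{n+1}$ repairs. The height is thus at most

$$1+K^2+4nK^{n+1}\le K^{n+4}\le2^{x_r},\qquad\text{where }x_i=(n+4)(M+1)h_i.$$

Finally, $x_{i+1}=(n+4)(M+1)2^{(M+1)h_i}\le2^{x_i}$ and $x_0=O(n^9)$. ∎

## 5 Optimality for $\mathsf{LNIF}$

We use the Gentzen–Solovay method of shortening inductive sets (see [4]). Classically, each shortening costs one quantifier. Here every second shortening is carried out by an implication, with truth values standing for numbers.

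Fix $r$ and put $d=\lfloor r/2\rfloor$. All models in this section have constant domains. We temporarily allow the function symbols $0$, $1$, $+$, $\mathrm{pred}$, $e$, a pairing $\langle\cdot,\cdot\rangle$, and projections $\pi_1,\pi_2$. Their interpretation does not depend on the world, and $e(x)$ is intended to be $2^x$.

The predicates are a binary $\le$, unary $P,U,Z_0,\dots,Z_{d+1}$, and a propositional variable $g$. We write $x=y$ for $x\le y\land y\le x$. Let $\mathrm{Ax}$ be the conjunction of the universal closures of the following formulae.

- **(A1)** $x\le y\lor\neg\,x\le y$; the laws saying that $\le$ is a total preorder, that the functions respect $=$, and that $+$ is associative with unit $0$; and
  - $0\le x$, $\quad x\le y\supset x+z\le y+z$, $\quad x\le y\lor y+1\le x$;
  - $x=0\lor x=\mathrm{pred}(x)+1$, $\quad\pi_1\langle x,y\rangle=x$, $\quad\pi_2\langle x,y\rangle=y$;
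  - $e(0)=1$, $\quad e(x+1)=e(x)+e(x)$, $\quad\neg\,(y+e(x+1)\le e(x))$.
- **(A2)** $x\le y\supset(Z_i(x)\supset Z_i(y))$ and $(Z_i(x+1)\supset Z_i(x))\supset g$ for $i\le d+1$; and $Z_i(x)\supset Z_{i+1}(0)$ for $i\le d$.
- **(A3)** $P(0)$; $\ P(x)\lor\neg P(x)$; $\ x=y\supset(P(x)\supset P(y))$; and both implications between $U(x)$ and $\forall y\,(P(y)\lor Z_0(y+x))$.
- **(A4)** $P(x)\supset P(x+1)$.

We call the closure of (A4) $\mathrm{Step}$. Define $V_0(x)=U(x)$ and

$$J_i(x)=\big(V_i(e(x))\supset V_i(0)\big)\lor Z_{i+1}(0),$$

$$V_{i+1}(x)=\forall y\,\Big(\big(J_i(\pi_1y)\supset J_i(\pi_1y+e(\pi_2y))\big)\lor Z_{i+1}(\pi_2y+x)\Big).$$

Then $J_i$ has quantifier depth $i$ and rank $2i$. Put

$$C(x)=J_d(x)\ \text{ if }r=2d,\qquad C(x)=\forall y\,\big(J_d(y)\supset J_d(y+e(x))\big)\ \text{ if }r=2d+1.$$

Thus $C$ has rank $r$ and quantifier depth $\lceil r/2\rceil$.

**Lemma 8.** *Let a world $o$ force $\mathrm{Ax}$ but not $g$. Then $o\Vdash C(0)$. Moreover, if $o\Vdash C(k)$, then $o\Vdash C(k+1)$ and $o\Vdash P(e^{r+1}(k))$.*

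*Proof.* Discard the worlds below $o$. The predicates $\le$ and $P$ then do not depend on the world. All formulae respect $=$, so we may treat it as identity. By (A2), $\|Z_i(l)\|$ is monotone in $l$, and some world lies in $\|Z_i(l+1)\|\setminus\|Z_i(l)\|$. In particular, $\|Z_i(l)\|\ne W$. Define

$$B_0=\{l:o\nVdash P(l)\},\qquad I_i=\{k:o\Vdash J_i(k)\},$$

$$B_{i+1}=\{l:\text{there is }a\in I_i\text{ with }a+e(l)\notin I_i\}.$$

We prove three facts by induction on $i\le d$. An empty intersection is understood to be $W$.

1. $\|V_i(j)\|=\bigcap_{l\in B_i}\|Z_i(l+j)\|$.
2. $\|J_i(k)\|$ is $W$ if $\|V_i(e(k))\|\subseteq\|V_i(0)\|$, and is $\|Z_{i+1}(0)\|$ otherwise.
3. $k\in I_i$ iff for every $l\in B_i$ there is $l'\in B_i$ with $l'+e(k)\le l$.

Fact 1 for $i=0$ follows from (A3). For $i+1$, fact 2 at $i$ shows that $J_i(a)\supset J_i(a+e(l))$ has value $\|Z_{i+1}(0)\|$ when $a$ witnesses $l\in B_{i+1}$, and value $W$ otherwise. Fact 1 now follows from pairing and the inclusion $\|Z_{i+1}(0)\|\subseteq\|Z_{i+1}(l+j)\|$.

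For fact 2, use (1). If the inclusion fails, then $B_i\ne\emptyset$, so $\|V_i(0)\|\subseteq\|Z_{i+1}(0)\|$ by (A2).

For fact 3, the condition on the right gives the inclusion in fact 2 by monotonicity. Conversely, assume that inclusion and let $l\in B_i$. Choose $w\in\|Z_i(l+1)\|\setminus\|Z_i(l)\|$. Then $w\notin\|V_i(0)\|$, and hence $w\notin\|Z_i(l'+e(k))\|$ for some $l'\in B_i$. So $l+1\le l'+e(k)$ is impossible, and (A1) gives $l'+e(k)\le l$.

Now put $X_{2i}=I_i$, and let $X_{2i-1}$ be the complement of $B_i$. Call a set *inductive* if it contains $0$ and is closed under adding $1$. We show that $X_{-1},\dots,X_r$ are inductive.

- $X_{-1}$ is inductive by (A3) and (A4).
- Suppose $X_{2i-1}$ is inductive. Then each member of $B_i$ is the successor of a member of $B_i$, so $0\in I_i$ by fact 3. Using the condition in fact 3 twice shows that $k\in I_i$ implies $k+1\in I_i$.
- Suppose $I_i$ is inductive. Then $0\notin B_{i+1}$. If $I_i$ is closed under adding $e(l)$, it is closed under adding $e(l+1)$. So $X_{2i+1}$ is inductive.

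Next, $k\in X_j$ implies $e(k)\in X_{j-1}$ for $0\le j\le r$. For $j=2i$ we have $k+1\in I_i$, so $e(k)\in B_i$ would give $l'+e(k+1)\le e(k)$ for some $l'$, contrary to (A1). For $j=2i+1$, the set $I_i$ contains $0$ and is closed under adding $e(k)$.

Since $X_r=\{k:o\Vdash C(k)\}$ and $X_{-1}=\{k:o\Vdash P(k)\}$, the lemma follows. ∎

We now remove the function symbols. Consider the finitely many atomic formulae $p(\vec t\,)$ that contain function symbols and occur in $\mathrm{Ax}$, $C(x)$, $x=0$, $y=x+1$ or $P(e^{r+1}(x))$. Replace each by $p_{\vec t}(\vec x)$, where $p_{\vec t}$ is a new predicate and $\vec x$ lists the variables of $\vec t$. This preserves rank and quantifier depth.

For each function symbol $f$, including constants, take a new predicate $F_f$. Let $\mathrm{Def}$ be the conjunction of the sentences $\forall\vec x\,\exists y\,F_f(\vec x,y)$ and the universal closures of

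$$\delta_{\vec t}\supset\Big(\big(p_{\vec t}(\vec x)\supset p(z_{t_1},\dots,z_{t_k})\big)\land\big(p(z_{t_1},\dots,z_{t_k})\supset p_{\vec t}(\vec x)\big)\Big).$$

Here $z_s$ is a separate variable for each subterm $s$, with $z_x=x$. The formula $\delta_{\vec t}$ is the conjunction of the atoms $F_f(z_{s_1},\dots,z_{s_m},z_s)$ over the subterms $s=f(s_1,\dots,s_m)$ of $\vec t$.

**Lemma 9.** *If $o\Vdash\mathrm{Def}$, the function symbols can be interpreted so that each $p_{\vec t}(\vec x)$ is equivalent to $p(\vec t\,)$ at all worlds $w\succeq o$. Conversely, every model with functions expands to one in which $\mathrm{Def}$ and these equivalences hold everywhere.*

The proof is in App. A. From now on, a formula written with function symbols denotes its function-free translation. Parameters are substituted after translating.

Let $R_0(x,y)$ be $y=x+1$, and let $R_1,R_2,\dots$ be new binary predicates. Define

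$$\Theta_0=\mathrm{Ax}\land\mathrm{Def},$$

$$\Theta_{i+1}=\forall x\forall y\,\Big(\Theta_i\land\big(R_{i+1}(x,y)\supset\exists z\,(R_i(x,z)\land R_i(z,y))\big)\Big),$$

$$\mathcal E_n\ =\ \ \Theta_0,\ \Theta_0,\ \Theta_n,\ a=0,\ R_n(a,b)\ \vdash\ P(e^{r+1}(b))\lor g.$$

For fixed $r$, the sequent $\mathcal E_n$ has length $O(n)$.

**Lemma 10.** *For fixed $r$, $\mathcal E_n$ has a derivation of height $O(n)$ whose cut formulae are all instances of $C^*(x):=C(x)\lor g$.*

*Proof.* By Lem. 8 and 9, the following sequents are valid:

$$\Theta_0,\,a=0\vdash C^*(a),\qquad\Theta_0,\,R_0(a,b),\,C^*(a)\vdash C^*(b),$$

$$\Theta_0,\,C^*(b)\vdash P(e^{r+1}(b))\lor g.$$

By Thm. 1 they have cut-free derivations, of height at most some $c_r$ independent of $n$.

We claim that $\Gamma,\Theta_i,R_i(a,b),C^*(a)\vdash C^*(b)$ has a derivation of height at most $c_r+9i$, for all $\Gamma$, $a$ and $b$. For $i=0$, take the derivation of the second sequent, rename its eigenvariables, substitute the parameters, and add $\Gamma$ to the first antecedent throughout.

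For $i+1$, we work bottom-up. Three applications of $(\forall_l)$ and two of $(\land_l)$ produce two copies of $\Theta_i$ and the implication for $R_{i+1}(a,b)$. Apply $(\supset_l)$ to this implication. One premise is initial. In the other, $(\exists_l)$ and $(\land_l)$ produce $R_i(a,c)$ and $R_i(c,b)$. A cut on $C^*(c)$ now leaves two instances of IH.

Two further cuts, with the first and third sequents, give $\mathcal E_n$. ∎

**Lemma 11.** *Every cut-free derivation of $\mathcal E_n$ has at least $N:=2_{r+2}(n)$ inferences.*

*Proof.* For each $s<N$ we define a model $\mathcal M_s$ with domain $\mathbb N$ and the standard arithmetic operations. Its worlds are a least world $o$, followed by the pairs $(i,m)$ with $i\le d+1$ and $m\in\mathbb N$, arranged in decreasing lexicographic order. The predicates are interpreted as follows.

- $Z_j(x)$ holds exactly at the pairs $(i,m)\le_{\mathrm{lex}}(j,x)$.
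- $g$ holds at every world except $o$.
- At all worlds, $R_i(x,y)$ holds iff $y=x+2^i$, and $P(x)$ holds iff $x\le s$.
- $U$ is defined by the equivalence in (A3), and the remaining predicates by Lem. 9.

Only $P$, $U$ and the predicates derived from them depend on $s$. Every conjunct of $\Theta_0$ other than $\mathrm{Step}$ holds at all worlds. The only instance of $\mathrm{Step}$ that fails is the one at $x=s$.

For the rest of the proof, evaluate the sentence $\mathrm{Step}$ as if it were a propositional variable true at all worlds. With $a\mapsto0$ and $b\mapsto2^n$, the world $o$ then falsifies $\mathcal E_n$ in every $\mathcal M_s$, because $e^{r+1}(2^n)=N>s$.

Fix a cut-free derivation of $\mathcal E_n$. Inspecting polarities in $\mathcal E_n$ shows that:

- $\mathrm{Step}$ never occurs in a consequent;
- existential formulae in antecedents, and implications in consequents, contain no predicate that depends on $s$;
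- the only universal formulae in consequents are instances of $\forall y\,(P(y)\lor Z_0(y+x))$.

Working from the root upwards, we decorate each sequent with values for all parameters and a weakly increasing sequence of worlds for its components. The decoration will be *independent of $s$*. At the root, use the values above and give all other parameters the value $0$. A premise inherits the decoration of the conclusion, apart from its eigenvariable and its new component. Let $w$ be the world of the principal formula.

- For $(\exists_l)$, give the eigenvariable the value of a witness at $w$ if there is one, and $0$ otherwise.
- For a new component $A\vdash B$, choose a world $v\succeq w$ forcing $A$ but not $B$. If there is a next component, with world $w'$, require also $v\preceq w'$. If no such $v$ exists, choose $w$.
- For a new component arising from $\forall y\,(P(y)\lor Z_0(y+j))$, choose the world $w$. Give the eigenvariable the largest value $y\le N$ such that $w\nVdash Z_0(y+j)$, or $0$ if there is none.

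Suppose the decoration falsifies the conclusion of an inference in $\mathcal M_s$. We claim that it falsifies a premise, unless the inference is $(\forall_l)$ applied to $\mathrm{Step}$ with a parameter of value $s$.

For an implication on the right, some $v\succeq w$ forces $A$ but not $B$. Either such a world was chosen, or all such worlds lie beyond $w'$. In the latter case the right premise of $(r_2)$ is falsified.

For a universal formula on the right, failure at $w$ means $w\nVdash Z_0(s+1+j)$. Since $s+1\le N$, the chosen $y$ is at least $s+1$. So both $P(y)$ and $Z_0(y+j)$ fail at $w$.

The remaining cases are as in the soundness proof.

Initial sequents cannot be falsified. So, for each $s<N$, following falsified sequents upwards leads to an application of $(\forall_l)$ to $\mathrm{Step}$ whose parameter has value $s$. As the decoration does not depend on $s$, these $N$ inferences are distinct. ∎

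**Theorem 3 (Optimality).** *Let $H_r(n)$ be the least $h$ such that every sequent with an $(n,r)$-derivation in $\mathsf{LNIF}$ has a cut-free derivation of height at most $h$. Define $Q_d(n)$ in the same way, with cut formulae of quantifier depth at most $d$ in place of rank at most $r$. For all $r,d\ge0$ there is an $\eta>0$ such that, for all sufficiently large $n$,*

$$2_{r+1}(\eta n)\le H_r(n)\le2_{r+1}(cn^9),\qquad 2_{2d+1}(\eta n)\le Q_d(n)\le2_{2d+1}(cn^9).$$

*Proof.* The upper bounds follow from Thm. 2, since quantifier depth $d$ implies rank at most $2d$.

By Lem. 10, $\mathcal E_m$ has an $(O(m),r)$-derivation. For $r=2d$, its cut formulae have quantifier depth $d$. A derivation of height $h$ has fewer than $2^h$ sequents. By Lem. 11, every cut-free derivation of $\mathcal E_m$ therefore has height greater than $2_{r+1}(m)$. Taking $m$ proportional to $n$ gives the lower bounds. ∎

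The same arguments show that the worst-case number of sequents in a smallest cut-free derivation is given by a tower with exactly one more level.

## 6 Conclusion

Eliminating cuts of quantifier depth $d$ from $\mathsf{LNIF}$ costs exactly $2d+1$ exponentials in height, and eliminating cuts of rank $r$ costs exactly $r+1$. The same procedure eliminates cuts from $\mathsf{LNIF}^{\uparrow}$. That calculus answers the question about increasing domains raised in [11], with declarations added to record availability.

Two questions remain. First, we have not determined the polynomial at the top of the tower, for which our bounds are $\Omega(n)$ and $O(n^9)$. Second, Lem. 8 uses constant domains when it reads a universal quantifier as an intersection over a fixed set. We do not know whether a level of quantifiers also costs two exponentials when domains may increase.

## A Proofs

**Soundness in Theorem 1.** Forcing persists along $\preceq$, by the usual induction on formulae (see [13]). Hence initial sequents cannot be falsified. We show that if the conclusion of a rule is falsified, then so is a premise. Let $w$ be the world of the principal formula.

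The rules for $\land$ and $\lor$ are immediate, $(\supset_l)$ uses reflexivity, and $(lift)$ uses persistence. For $(\forall_l)$ and $(\exists_r)$, availability places the value of $a$ in $D_w$. For $(\exists_l)$, interpret the eigenvariable as a witness in $D_w$.

For $(r_1)$ and $(r_2)$, the failure of $C$ at $w$ gives a world $u\succeq w$ that falsifies $\hat C$, with any eigenvariable suitably interpreted in $D_u$. This settles $(r_1)$. For $(r_2)$, let $w'$ be the world of the next component. If $u\preceq w'$, the left premise is falsified. Otherwise $w'\preceq u$, so $C$ fails at $w'$ and the right premise is falsified. ∎

**Proof of Lemma 9.** Suppose $o\Vdash\mathrm{Def}$. For each $f$ and each tuple $\vec a$, choose $f(\vec a)$ such that $o\Vdash F_f(\vec a,f(\vec a))$. Given values for $\vec x$, assign to each $z_s$ the resulting value of the term $s$. Then $o\Vdash\delta_{\vec t}$, so $o$ forces both implications between $p_{\vec t}(\vec x)$ and $p(\vec t\,)$.

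Conversely, interpret $F_f$ at every world as the graph of $f$, and put $\|p_{\vec t}(\vec a)\|=\|p(\vec t(\vec a))\|$. Then $\mathrm{Def}$ holds everywhere. ∎
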